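# Unpruned Random Forests with Many Inputs Are Nearly Bayes Optimal on Generic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every tree in Breiman's random forest fits all the labels in its bootstrap sample, noisy or not. We prove that the vote can undo this overfitting with no change to the algorithm. There are two classes and $d$ inputs with a joint density, and $F$ inputs are tried at each node. We assume one regularity condition, which holds for every input density after almost every small additive perturbation of the class probability. If $F$ is large and $d$ is large enough in terms of $F$, then as the sample grows the error of the forest comes within any prescribed distance of the Bayes error. A single tree has nearly the error of the nearest neighbor rule. The required $F$ and $d$ do not depend on the distribution. For every fixed $F$, including $F=1$, the conclusion about the forest holds for large $d$ when the noise level is bounded by a constant below $1/4$.

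**Keywords:** classification, random forests, interpolation, output noise

## 1. Unpruned forests

### 1.1. Introduction

Breiman (2001) proved that the error of a random forest converges as trees are added, and bounded the limit in terms of strength and correlation. His experiments suggest much more: errors near the Bayes rate, and little damage from mislabeled cases. Wyner et al. (2017) attribute this to the averaging of classifiers that interpolate the data. The obstacle to a proof is that the same labels choose the cells and fill them.

Existing guarantees change the procedure. For additive regression, Scornet, Biau and Vert (2015) treat fully grown trees under subsampling and a further hypothesis on the dependence between cells and errors. Wager and Athey (2018) use separate data for splitting and prediction. Chi et al. (2022) and Klusowski and Tian (2024) limit the depth. Bettinger and Portier (2026) use small bootstrap samples and constrained cells. Closest to our question, Arnould, Boyer and Scornet (2023) prove consistency of interpolating median forests, whose splits ignore the labels. The unaltered procedure is known to be inconsistent when there is one input (Biau, Devroye & Lugosi, 2008; Chetverikov, Shaikh & Wilhelm, 2026).

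We show that for regular distributions (Definition 2.1), the large-sample excess error becomes arbitrarily small when $F$ is large and $d$ is much larger. The inputs may all be relevant and strongly dependent, and no smoothness is needed.

The mechanism is a matter of counting. Given the data and the random draws, a whole tree can be described with $O(\log 2F)$ bits per case. But each case carries $d$ coordinates. So greedy splitting can distort only a small fraction of the coordinates inside a typical small node, and the next $F$ inputs drawn are unlikely to be among them.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$ with law $P$, where $X$ has a density.

**Definition 1.1.** A tree $h(\cdot,\Theta)$ is grown as follows. Draw $n$ cases with replacement, and give case $i$ a weight $W_i$ equal to the number of times it is drawn. At each node containing both classes, draw a list of $F$ distinct inputs uniformly at random. Make the split on these inputs that most decreases the weighted Gini impurity, breaking ties uniformly at random. Place the threshold strictly between the two adjacent values, by the midpoint rule or any other fixed rule. Each leaf predicts its class. The *vote* of the forest is
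$$V_n(x)=P_\Theta(h(x,\Theta)=1),$$
and the forest predicts the class with the larger vote.

This is Breiman's Forest-RI.

### 1.2. Outline of paper

Section 2 states the results. The proof then follows a tree from root to leaves. Section 3 shows that the first levels produce nearly homogeneous cells. Section 4 gives the counting argument, and Section 5 bounds numbers of leaves. Section 6 shows, uniformly in large $d$, that few splits occur at large nodes. Section 7 treats the small nodes and proves the theorems. Section 8 has concluding remarks. The longer technical proofs are in two appendices.

## 2. The accuracy of unpruned forests

### 2.1. Regular distributions

Write $\eta(x)=P(Y=1\mid X=x)$. Let $p$ be the density of $X$, and put $p_1=\eta p$ and $p_0=(1-\eta)p$.

Take a nonempty set $J$ of inputs, values $z$ for the other inputs, and a box $H\subset\mathbb R^J$ with $0<\int_Hp(x_J,z)\,dx_J<\infty$. The corresponding *section* is the law of $(X_J,Y)$ with density proportional to $p_y(x_J,z)1_H(x_J)$. Call a law

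- *blind* if each input, taken singly, is independent of $Y$;
- *product* if the inputs and $Y$ are mutually independent;
- *pure* if $Y$ is constant.

**Definition 2.1.** $P$ is *regular* if, for every $J$ and almost every $z$, every blind section is product or pure.

Thus where no single split can gain anything, no structure is left to find. The exclusive-or of two uniform inputs is not regular. Neither is a law with $\eta$ equal to a constant in $(0,1)$ on a box where the inputs are dependent. But such cases are exceptional in the sense of Hunt, Sauer and Yorke (1992). Let $\sigma(u)=1/(1+e^{-u})$.

**Proposition 2.2.**

(i) *For any input density, any measurable $\eta_0$ with values in $[0,1]$, and any $0<\alpha\le1$, the class probability*
$$\eta(x)=(1-\alpha)\eta_0(x)+\frac{\alpha}{3d}\sum_{j=1}^d\sum_{k=1}^3c_{jk}\,\sigma(x_j)^k$$
*gives a regular distribution for almost every $c\in[0,1]^{3d}$.*

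(ii) *Let $\eta(x)=\chi(\sum_jg_j(x_j))$, with $\chi$ nondecreasing and each $g_j$ integrable under $P$. Then $P$ is regular if the inputs are independent. It is regular for any input density if $\chi$ is strictly increasing and all level sets of the $g_j$ are null.*

**Proof:** See Appendix I. □

Part (ii) includes logistic regression with nonzero coefficients, the twonorm and ringnorm models, and halfspaces with randomly flipped labels on independent integrable inputs.

### 2.2. The error of the forest

Let $PE^*$ be the generalization error of the forest and $R^*=E\min(\eta,1-\eta)$ the Bayes error. Expectations are over the training set and an independent $X$.

**Theorem 2.3.** *There is an absolute constant $C$, and for each $F$ a number $d_0(F)$, such that for every $d\ge d_0(F)$ and every regular distribution,*
$$\limsup_{n\to\infty}E|V_n(X)-\eta(X)|\le\omega(F):=C(\log 2F)^{-1/4}.$$
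*Consequently $\limsup_nE\,PE^*\le R^*+2\omega(F)$.*

The expected error of one tree is $E[V_n(1-\eta)+(1-V_n)\eta]$. Under the same assumptions it is asymptotically within $\omega(F)$ of $2E\eta(1-\eta)$, the nearest neighbor error of Cover and Hart (1967). So the trees do overfit, and the vote removes the excess.

### 2.3. Output noise

When the noise is moderate, one input per node is enough.

**Theorem 2.4.** *For every $F\ge1$ and $\varepsilon>0$ there is $d_0(F,\varepsilon)$ such that for every $d\ge d_0$ and every regular distribution,*
$$\limsup_{n\to\infty}E\big[(V_n-2\eta)_++\big((1-V_n)-2(1-\eta)\big)_+\big]\le\varepsilon .$$
*In particular, if $\min(\eta,1-\eta)\le q<1/4$ almost surely, then*
$$\limsup_nE\,PE^*\le R^*+\frac{2\varepsilon}{1-4q}.$$

### 2.4. Strength and correlation

Theorem 2.3 also evaluates the quantities in Breiman's bound. Put $s_0=E(2\eta-1)^2$ and suppose $0<s_0<1$. The raw margin $(2Y-1)(2h-1)$ has mean $E(2\eta-1)(2V_n-1)$. The product of the raw margins of two trees has mean $E(2V_n-1)^2$. Both are asymptotically within $4\omega(F)$ of $s_0$.

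So for large $F$, averaging over all the randomness, the strength is near $s_0$ and the correlation is near $s_0/(1+s_0)$. At these values Breiman's bound equals $(1-s_0)/s_0$, which exceeds $2R^*$. The near optimality of the forest cannot be seen from that bound.

## 3. The top of a tree

Apply $\sigma$ to each input, so that $X\in(0,1)^d$. This changes only the rule for placing thresholds.

From now on a *training case* is one with $W_i>0$. For each training case draw an independent *test case* $(X_i',Y_i')$ from $P$. For a node $A$, let $|A|$ be its number of training cases, called its *size*. Let $w(A)$ be their total weight and $\bar Y_A$ their weighted mean label. Up to a constant factor, the Gini decrease of a split into $L$ and $R$ is the *gain*
$$\Delta=\frac{w(A)}{w(L)w(R)}S_L^2\ \ge\ \frac{S_L^2}{w(L)},\qquad S_L=\sum_{i\in L}W_i(Y_i-\bar Y_A).\tag{1}$$
The gains at and below $A$ sum to $w(A)\bar Y_A(1-\bar Y_A)\le w(A)/4$.

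We attach the random lists in advance to the nodes of the infinite binary tree. When speaking of the first $t$ levels, we extend the grown tree below its leaves by dummy splits that send everything left.

**Lemma 3.1.** *Let $P$ be regular. Every sequence $n\to\infty$ has a subsequence with the following property. For each $\theta>0$ there are a depth $t$ and finitely many nonrandom trees $\tau$ of depth $t$, each with a law $P_\tau$ and a set $S_\tau$, such that:*

(a) *$P_\tau$ has a density, is within $\theta$ of $P$ in total variation, and is product or pure on each cell of $\tau$;*

(b) *$P(X\in S_\tau)\le\theta$;*

(c) *for large $n$, with probability at least $1-\theta$, some $\tau$ splits on the same inputs as the first $t$ levels of the grown tree and routes every $x\notin S_\tau$ in the same way.*

**Proof:** See Appendix I. □

It suffices to bound upper limits along such a subsequence, and we fix one.

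For each $\tau$, couple every training and test case, independently, with a *twin* of law $P_\tau$. The two differ with probability at most $\theta$. A twin keeps the weight and role of its case. For the $\tau$ in (c), send each twin down $\tau$ for $t$ levels and then on down the grown tree.

Call a case and its twin *strays* if they differ or if the case lies in $S_\tau$. With probability tending to one, at most $5\theta n$ cases are strays. All other cases travel with their twins.

A quantity is *negligible* if the upper limit of its expectation divided by $n$ tends to zero as $\theta\to0$, all other parameters being fixed. The number of strays is negligible. So is the number of nodes of depth less than $t$, and so is any $O(n)$ quantity on the event that (c) fails. High probability statements about twins need only be proved for a fixed $\tau$, since there are finitely many.

We will use one observation repeatedly. A node of depth at least $t$ that contains both classes and receives no stray has all its twins in one product cell of $\tau$.

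## 4. Counting trees

Condition on the weights and the lists. Call a tree *admissible* if each split uses an input from the list at its node. Its *code* on a set of at most $2n$ points consists of its shape, the position of each splitting input in its list, and the number of points in each leaf.

The code and the points determine the partition, because the leaf counts tell how many points go left at every node. For large $n$, the number of ways to choose a code with at most $\gamma n$ splits, together with a subset of its leaves, is at most
$$\sum_{k\le\gamma n}2(8F)^k\binom{2n+k}{k}\le e^{n\,\xi_F(\gamma)}.\tag{2}$$
Here $\xi_F$ does not depend on $d$, and $\xi_F(\gamma)\to0$ as $\gamma\to0$. Put $c_F=\xi_F(1)+1$.

Each input orders the points of a node, so a node carries $d$ orderings. The next lemma combines (2) with the symmetry behind statistically equivalent blocks (Tukey, 1947).

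**Lemma 4.1.** *Consider a property of a set of cases and its $d$ orderings. Suppose that, whatever the labels, weights and roles, independent uniform orderings have the property with probability at most $e^{-\lambda}$. Then with probability at least $1-e^{-n}$ the following holds in every admissible tree with at most $n$ splits. At most $c_Fn/\lambda$ leaves have their twins in a single product cell and have the property.*

**Proof:** Fix a code and apply it to the twins. Condition on the label, the cell of $\tau$ and the leaf of every twin. Take a leaf whose twins lie in one product cell, and permute the values of one input among them. This preserves the joint density. It also preserves the conditioning event: each ancestor keeps the same set of values, and the points of the leaf are all on one side of its split.

Hence the orderings, over all inputs and all such leaves, are independent and uniform. Any $b$ specified leaves all qualify with probability at most $e^{-\lambda b}$. Now use (2). □

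The second lemma is a standard uniform law (Vapnik & Chervonenkis, 1971; Lugosi & Nobel, 1996), made free of $d$ by (2). Let $T(A)$ be the number of test cases in $A$.

**Lemma 4.2.** *Given $F$ and $\varepsilon>0$, there is $\gamma\in(0,1]$, independent of $d$ and $P$, such that with probability tending to one the leaves of every admissible tree with at most $\gamma n$ splits satisfy*
$$\sum_A\Big|\sum_{i\in A}(Y_i-\eta(X_i))\Big|\le\varepsilon n,\qquad\sum_A\big|T(A)-|A|\big|\le\varepsilon n.\tag{3}$$

**Proof:** For the first sum, condition on the inputs. For the second, condition on the unordered pairs $\{X_i,X_i'\}$. Fix a code and a sign for each leaf. Each signed sum then has at most $n$ independent centered terms bounded by 2. By Hoeffding's inequality it exceeds $\varepsilon n$ with probability at most $e^{-\varepsilon^2n/8}$. Choose $\xi_F(\gamma)<\varepsilon^2/8$. □

## 5. The number of leaves

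For $0<\beta\le1/4$, call a node *mixed* if $\beta\le\bar Y_A\le1-\beta$. Put $b(\beta)=\beta+5\beta\log(1/\beta)$.

**Lemma 5.1.** *Suppose each split maximizes the gain along some ordering of its node, and pure nodes are not split. If $A$ is not mixed, there are at most $b(\beta)w(A)$ splits at and below $A$.*

**Proof:** Let class 1 be the rarer class in $A$. Consider a node at or below $A$ with weight $m$ and class 1 weight $k$. Suppose its split cuts off a pure class 0 child of weight $a$. We claim that $a\ge m/(5k)$.

If not, then $k/m<1/5$ and $a<m/5$, and the gain is
$$\frac{ak^2}{m(m-a)}<\frac1{20a}.$$
The other child has weight greater than $k$, so it contains both classes. We may therefore move the split past the next case, of weight $w$ say. If that case has class 0, the gain increases. If it has class 1, the new sum in (1) is $w-(a+w)k/m\ge3w/5$. The new gain is then at least
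$$\frac{9w^2}{25(a+w)}\ge\frac9{50a}.$$
Both alternatives contradict optimality, proving the claim.

Now follow the sum of $k\log(m/k)$ over the current leaves as the subtree grows. It is nonnegative, and by the log-sum inequality it never increases. Each split of the kind above lowers it by $k\log(m/(m-a))\ge1/5$. Every other split puts class 1 cases in both children. With $k,m$ now referring to $A$, there are at most $k+5k\log(m/k)\le b(\beta)m$ splits. □

**Definition 5.2.** The *ideal tree* on a labeled, weighted set $A$ is grown as in Definition 1.1, except that each node uses $F$ new independent uniform orderings in place of $F$ inputs. Let $\ell(A)$ be its expected number of leaves and $\ell_1(A)$ its expected number of class 1 leaves.

**Lemma 5.3.** *There is an absolute constant $C_0$ with $\ell(A)\le2+C_0(\log2F)^{-1/4}w(A)$.*

**Proof:** Since $\ell(A)\le w(A)$, we may take $F$ large. Put $r=\lfloor(\log_2F)/8\rfloor$ and $\beta=r^{-1/3}$.

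In a mixed node with at least $4r$ cases, an ordering begins with $r$ cases of the more numerous class with probability at least $4^{-r}$. By (1) it then offers gain at least $\beta^2r$. In a mixed node with fewer than $4r$ cases, an ordering separates the classes with probability at least $2^{-4r}$. The best split is then *final*, meaning that both children are pure. In either case all $F$ orderings fail with probability at most $e^{-\sqrt F}$.

By Lemma 5.1 and the bound on total gain, the expected number of splits that are not final is at most
$$\big(b(\beta)+1/(4\beta^2r)+e^{-\sqrt F}\big)w(A).$$
The final splits outnumber the others by at most one, and the leaves outnumber all splits by one. □

## 6. Large nodes are few

CART tends to cut small pieces from the ends of a node (Breiman et al., 1984). We must rule out a tree that uses up much of the sample in this way while its nodes are still large. Such splits have small gain, and small gain forces an unusual pattern of labels.

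Fix $\beta$ and $G\ge4$. Call a sequence $(y_i,w_i)_{i\le s}$ *calm* if, for some $c\in[\beta,1-\beta]$,
$$\Big(\sum_{i\le k}w_i(y_i-c)\Big)^2\le G\sum_{i\le k}w_i\qquad\text{for all }k\le s.$$
Suppose a mixed node of size greater than $s$ is split with gain less than $G$. By (1), its first $s$ cases from either end of any listed input are calm.

Let $\pi(s)$ be the largest probability that $s$ independent draws are calm, over all laws on $\{0,1\}\times\{1,2,\dots\}$ with $Ew^2\le G$.

**Lemma 6.1.** *$\pi(s)\to0$ as $s\to\infty$.*

**Proof:** Fix a law. If every initial segment of an infinite sample is calm, then by compactness one $c$ works for all $k$. The strong law forces $Ew(y-c)=0$, which determines $c$. The terms $w(y-c)$ then have finite variance at least $\beta^2$, and the law of the iterated logarithm contradicts calmness. So the probabilities decrease to zero for each law. They are continuous on a set of laws that is compact in total variation, and Dini's theorem applies. □

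**Lemma 6.2.** *Given $s$ and $\alpha>0$, for all sufficiently large $\Lambda$, independently of $d$ and $P_\tau$, the following has probability tending to one. However the training twins in the product cells are recursively split on single inputs, at most $(\pi(s)+\alpha)n$ splits have all three of these properties:*

- *the node has at least $\Lambda d$ twins;*
- *the smaller child is nonempty;*
- *the first $s$ twins from the end of the smaller child are calm.*

**Proof:** See Appendix II. □

**Proposition 6.3.** *Given $F$ and $\gamma>0$, there are $K$ and $d_1$ such that for $d\ge d_1$ and regular $P$, the expected number of splits at nodes of size greater than $K$ is at most $\gamma n+o(n)$.*

**Proof:** Assume $\gamma\le1$. Put $\alpha=\gamma/10$ and $G=4/\alpha$, and choose $\beta$ with $b(\beta)\le\alpha$. Three kinds of split each contribute at most $\alpha n$ in expectation:

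- splits at nodes that are not mixed, by Lemma 5.1;
- splits with gain at least $G$, since the total gain is at most $n/4$;
- splits at nodes with $\sum_{i\in A}W_i^2>G|A|$, since the maximal such nodes have total size at most $\sum_iW_i^2/G$, and $E\sum_iW_i^2\le2n$.

Discard these, and the splits of depth less than $t$. Choose $s>G/\beta^2$ with $\pi(s)+1/s\le\alpha$. Then choose $\Lambda>2s$ by Lemma 6.2.

*Nodes of size greater than $2\Lambda d$.* At most $n/s$ splits have both children of size at least $s$. Consider the others. At such a split, merge the training cases and training twins of the node, and read from the end of the smaller child.

A given stray is among the first $s$ entries at no more than $2ds$ of these splits. Indeed, its rank from any of the $2d$ ends never increases along its path. Each such split at that end either lowers the rank or puts the stray in a node of size less than $s$. So the splits with a stray among the first $s$ entries are negligible.

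The nodes with fewer than $\Lambda d$ training twins are also negligible. More than half their training cases are strays, so the maximal such nodes have negligible total size.

At each remaining split, the first $s$ twins are calm and the smaller child is the same for twins as for cases. Since $s>G/\beta^2$, a calm sequence contains both classes, so the twins lie in a product cell. By Lemma 6.2, this range of sizes contributes at most $2\alpha n$ apart from negligible terms.

*Nodes of size in $(K,2\Lambda d]$.* Call an input calm for $A$ if the first $\lfloor|A|^{1/3}\rfloor$ training cases in its increasing order are calm. Call $A$ *bad* if more than $\alpha d$ inputs are calm for it. Whether $A$ is bad is decided before its list is drawn. Gain less than $G$ requires the first listed input to be calm. Hence nodes that are not bad contribute at most $\alpha n$ in expectation.

Take a set of size greater than $m$ with $\sum W_i^2\le G|A|$. Comparing sampling with and without replacement, a uniform ordering is calm for it with probability at most
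$$\rho(m)=\sup_{k>m}\big(\pi(\lfloor k^{1/3}\rfloor)+k^{-1/3}\big).$$
So independent uniform orderings make it bad with probability at most
$$(2\rho(m)^\alpha)^d=:e^{-d\lambda(m)}.$$
By Lemma 6.1, $\lambda(m)$ increases to infinity. Choose $K$ with $\lambda(K)\ge1$.

Each stray meets at most $2\Lambda d$ nodes in the present range, so nodes receiving strays are negligible. Among the remaining bad nodes with size in $(m,2m]$, the maximal ones are leaves of a pruned subtree. By Lemma 4.1 they number at most $c_Fn/(d\lambda(m))$. Each has at most $m$ nodes of size in $(m,2m]$ at or below it, since these form a chain. Summing over $m=K,2K,4K,\dots<2\Lambda d$, and dividing the sum at $\sqrt d$, gives at most
$$c_Fn\Big(\frac2{\sqrt d}+\frac{4\Lambda}{\lambda(\sqrt d)}\Big).$$
This is at most $\alpha n$ when $d\ge d_1(F,\gamma)$.

The total is at most $7\alpha n$ plus negligible terms. Let $\theta\to0$. □

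## 7. The bottom of a tree

We now prove Theorems 2.3 and 2.4. Fix $F$ and $0<\varepsilon\le1$. In this section the constants in $O(\cdot)$ are absolute.

### 7.1. Cutting the tree at size K

Take $\gamma$ from Lemma 4.2. Take $K$ and $d_1$ from Proposition 6.3 with $\gamma\varepsilon$ in place of $\gamma$. Put $u=\varepsilon/(KF)$, and let $d\ge d_1$ satisfy
$$KF^2/d\le\varepsilon,\qquad 2^{(3K)!}\le e^{u^2d},\qquad K^2c_F/(u^2d)\le\varepsilon.\tag{4}$$
These requirements involve only $F$ and $\varepsilon$.

Keep only the splits at nodes of size greater than $K$, and let $\mathcal A$ be the set of leaves of the resulting subtree. By Markov's inequality, this subtree has at most $\gamma n$ splits with probability at least $1-\varepsilon-o(1)$. So both sums in (3), taken over $\mathcal A$, have expectation $O(\varepsilon n)$.

Call $A\in\mathcal A$ *good* if $T(A)\le2|A|$. Any other member has $T(A)\le2(T(A)-|A|)$. Thus the expected number of test cases outside the good members is $O(\varepsilon n)$.

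Call a node *active* if it is split and lies at or below a good member. It has at most $K$ training cases and $2K$ test cases. Call it *fresh* if the empirical distribution of its $d$ orderings of all these cases is within $u$ of the uniform distribution in total variation.

By Hoeffding's inequality, independent uniform orderings fail to be fresh with probability at most $2^{(3K)!}e^{-2u^2d}\le e^{-u^2d}$. Nodes of the same size are disjoint, and each stray meets at most $K$ active nodes. Apply Lemma 4.1 to each size. Apart from negligible terms,
$$E\,\#\{\text{active nodes that are not fresh}\}\le Kc_Fn/(u^2d).\tag{5}$$

### 7.2. A quantity that splitting does not increase

Let $U\subset(0,1)^d$ be any set that depends on the original sample but not on $\Theta$. Call a test case *marked* if it lies in $U$. For a node $A$, let $e(A)$ count its marked test cases and $a(A)$ its class 1 training cases. Define
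$$\psi(A)=a(A)+\ell_1(A),\qquad\Phi(A)=\frac{e(A)\,\psi(A)}{|A|+1}.$$
Since $\ell_1(A)\le a(A)$, we have $\psi(A)\le2a(A)$.

At a class 1 leaf, $\psi(A)=|A|+1$ and $\Phi(A)=e(A)$. At a class 0 leaf, $\Phi(A)=0$. So the sum of $\Phi$ over the leaves is the number $Z$ of marked test cases that the tree assigns to class 1.

Consider an active node of size $m$, split after its $k$th training case. A test case going left must precede training case $k+1$. One going right must follow training case $k$. Let $e_L^+$ and $e_R^+$ count the marked test cases meeting these two conditions. Wherever the threshold is put,
$$\Phi(L)+\Phi(R)\le\Phi^+:=\frac{e_L^+\psi(L)}{k+1}+\frac{e_R^+\psi(R)}{m-k+1}.$$
Here $0\le\Phi^+\le8K$. Given the node, $\Phi^+$ depends only on the $F$ listed orderings and the tie-breaking.

Suppose first that these orderings are independent and uniform. Condition on their restrictions to the training cases and on the tie-breaking. This fixes the split, while each test case remains equally likely to be in any of the $m+1$ gaps. The conditional means of $e_L^+$ and $e_R^+$ are therefore
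$$e(A)\frac{k+1}{m+1}\qquad\text{and}\qquad e(A)\frac{m-k+1}{m+1}.$$
The split is distributed as the first split of the ideal tree, so
$$E\Phi^+=\frac{e(A)}{m+1}\,E[\psi(L)+\psi(R)]=\Phi(A).\tag{6}$$

In the actual tree, the list at a node is independent of the data, the weights, the marks, and all draws at its proper ancestors. At a fresh node, the law of the $F$ listed orderings is thus within $Fu+F^2/d$ of the independent uniform law in total variation. By (6), the conditional expected increase of $\Phi$ is at most $8K(Fu+F^2/d)$. At any other active node it is at most $8K$.

There are at most $n$ active nodes. Sum over them and use (4) and (5). Apart from negligible terms,
$$EZ\le E\sum_{A\text{ good}}\Phi(A)+O(\varepsilon n).\tag{7}$$

### 7.3. Completing the proofs

Let $\eta_\tau$ be the class probability of $P_\tau$, which is constant on each cell of $\tau$. Lemma 3.1(a) gives $E|\eta(X)-\eta_\tau(X)|\le4\theta$.

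In a good member $A$, all cases that are not strays share one value $\eta_A$ of $\eta_\tau$. The only possible exceptions are at most $2^t$ split members of depth less than $t$, each holding at most $3K$ cases. So the sum of $|\eta-\eta_A|$ over the cases in good members is negligible. Since $e(A)/(|A|+1)\le2$, the first sum in (3) gives, apart from negligible terms,
$$E\sum_{A\text{ good}}\frac{e(A)a(A)}{|A|+1}\le E\sum_{i\text{ marked}}\eta(X_i')+O(\varepsilon n).\tag{8}$$

The number of test cases divided by $n$ tends in probability to $1-e^{-1}$. Because $U$ does not depend on $\Theta$,
$$EZ=(1-e^{-1})\,n\,E[1_U(X)V_n(X)]+o(n).$$
The expected sum on the right of (8) has the same form, with $\eta$ in place of $V_n$.

Use $\psi\le2a$ in (7), apply (8), and let $\theta\to0$. This gives
$$\limsup_nE[1_U(V_n-2\eta)]\le O(\varepsilon).$$
Take $U=\{V_n>2\eta\}$, repeat with the classes exchanged, and rescale $\varepsilon$. This proves the first assertion of Theorem 2.4. Where the forest disagrees with the Bayes rule, the integrand in that assertion is at least $1/2-2q$. This proves the second.

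For Theorem 2.3, bound $\ell_1$ by Lemma 5.3 instead:
$$\sum_{A\text{ good}}\frac{e(A)\ell_1(A)}{|A|+1}\le2\sum_{A\in\mathcal A}\ell(A)\le4\,\#\mathcal A+2C_0(\log2F)^{-1/4}n.$$
Since $E\,\#\mathcal A=O(\varepsilon n)$, we obtain
$$\limsup_nE[1_U(V_n-\eta)]\le O\big(\varepsilon+(\log2F)^{-1/4}\big).$$
Take $U=\{V_n>\eta\}$, repeat with the classes exchanged, and choose $\varepsilon\le(\log2F)^{-1/4}$. Finally, $|2\eta-1|\le2|V_n-\eta|$ wherever the forest disagrees with the Bayes rule, which gives the bound on $PE^*$. □

## 8. Remarks and conclusions

Inequality (7) is what separates the forest from a tree. The set $U$ may be chosen with full knowledge of the sample, so it may be exactly the set where the forest is wrong. A new tree still cannot concentrate its errors there, because its last splits use inputs that are nearly unrelated to that set.

The results extend to finite forests. Using $B$ trees changes the vote by at most $1/(2\sqrt B)$ in mean absolute value, whatever the sample size.

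The theorems have clear limits. They give small excess error, not exact consistency at fixed $d$ and $F$, and they give no rate in $n$. The values of $d_0$ produced by the proof are enormous. Of the two settings in Breiman's experiments, $F=1$ is covered by Theorem 2.4, while $F\approx\log_2d$ grows too fast for this argument. Regularity is used only in Lemma 3.1, and we have not shown that it can be dropped.

## Appendix I: Regular distributions

**Proof of Proposition 2.2:** (i) Fix $J$ and $z$ with $p(\cdot,z)$ integrable. On a blind section, $\eta$ is uncorrelated with the $3|J|$ functions $\sigma(x_j)^k$, $j\in J$, $k\le3$. Their covariance matrix is nonsingular, because a nonconstant polynomial has null level sets. The terms with $j\notin J$ are constant on the section. So blindness determines $(c_{jk})_{j\in J}$ as a function of $H$.

This function is rational, with nonzero denominator, in finitely many integrals $\int_Hg\,p(\cdot,z)$ with $g$ bounded. Parametrize $H$ by the $2|J|$ values that the marginal distribution functions of $p(\cdot,z)$ take at its endpoints. The integrals are Lipschitz in these parameters. The coefficients admitting a blind section thus lie in a locally Lipschitz image of a subset of $\mathbb R^{2|J|}$, which is null in $\mathbb R^{3|J|}$. The exceptional set of pairs $(c,z)$ is a projection of a Borel set, hence Lebesgue measurable. Fubini's theorem finishes the proof.

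(ii) Put $g=\sum_jg_j$. For almost every $z$, each term is integrable on all sections. On a blind section,
$$\operatorname{cov}(g,\chi(g))=\operatorname{cov}(g,Y)=0.$$
Since $\chi$ is nondecreasing, $\eta=\chi(g)$ is constant there. With independent inputs the section is then product. Under the other hypothesis $g$ itself is constant there, which is impossible because its level sets in $\mathbb R^J$ are null. □

**Proof of Lemma 3.1:** We compare the grown tree with a tree grown on the population, as do Scornet, Biau and Vert (2015).

*The limit tree.* Record the list, splitting input and threshold at every node. These records lie in a compact metrizable space, so they converge in law along a subsequence. In the limit, each list is still uniform and independent of the records at its proper ancestors.

For a box $A$ put $i(A)=(\int_Ap_0)(\int_Ap_1)/\int_Ap$, with $0/0=0$. The population gain is $i(A)-i(L)-i(R)$. It is continuous in the thresholds and Lipschitz in the class masses. The bootstrap class masses converge in probability, uniformly over boxes. Hence every split of the limit tree maximizes the population gain over its listed inputs.

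Send an independent $X$ down the limit tree, through cells $A_0\supset A_1\supset\cdots$. The lists it meets are independent and uniform. Let $\delta_t$ be the population gain at $A_t$ divided by $P(A_t)$. Since $E\sum_t\delta_t\le1/4$, we have $\delta_t\to0$ almost surely.

*The law on a deep cell.* Let $J$ be the set of inputs whose sides do not shrink to a point. Let $H$ be the product of their limiting sides, and let $z=X_{J^c}$. For a pair $g=(g_0,g_1)$ put $|g|=|g_0|+|g_1|$ and
$$r_t(g)=\frac1{\operatorname{vol}A_t}\int_{A_t}|g(x)-g(x_J,z)1_H(x_J)|\,dx.$$
If $g$ is continuous on the closed cube, $r_t(g)\to0$. For $\mathbf p=(p_0,p_1)$,
$$r_t(\mathbf p)\le r_t(g)+\frac1{\operatorname{vol}A_t}\int_{A_t}|\mathbf p-g|+\frac1{\operatorname{vol}H}\int_{[0,1]^J}|\mathbf p-g|(x_J,z)\,dx_J.$$
If $X$ is uniform on the cube, the second term has mean $\|\mathbf p-g\|_1$ for every $t$. The integral in the third has mean at most $2^d\|\mathbf p-g\|_1$. Continuous functions are dense in $L^1$, so $r_t(\mathbf p)\to0$ in probability. By absolute continuity this remains true when $X$ has density $p$.

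In that case $0<\int_Hp(\cdot,z)<\infty$ almost surely. For positivity, note that $X_J$ is a density point of $\{p(\cdot,z)>0\}$ and lies in the closure of the nondegenerate box $H$.

Let $Q_t$ be the product of the section at $(J,z,H)$ with the uniform laws on the other sides of $A_t$. When $J$ is empty, the section means the Bernoulli law with mean $\eta(X)$. After normalizing, we have shown that the total variation distance between $P(\cdot\mid A_t)$ and $Q_t$ tends to zero in probability.

*The section is blind.* Take a nonrandom sequence of depths along which this convergence is almost sure. Each $j\in J$ is listed at infinitely many of them. At those depths, for every threshold $v$,
$$\operatorname{cov}\big(Y,1\{X_j\le v\}\mid A_t\big)^2\le\delta_t.$$
So all these covariances vanish under the section. It is blind, and by regularity $Q_t$ is product or pure.

*Conclusion.* Average over $X$ and take $t$ large. With probability greater than $1-\theta/2$, the first $t$ levels of the limit tree form a tree $\tau$ that admits a law $P_\tau$ as in (a). For each such $\tau$, let $S_\tau$ be a union of strips around its thresholds, thin enough for (b). All trees in some open neighborhood of $\tau$ use the same inputs and route alike outside $S_\tau$. Finitely many of these neighborhoods cover limiting probability greater than $1-\theta$. The portmanteau theorem gives (c). □

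## Appendix II: Small pieces cut from large nodes

**Proof of Lemma 6.2:** Assume $\alpha\le1$, and put $\delta=\alpha/(20s)$ and $D=\delta\Lambda d$. A *point* means a training twin. Discard splits with an empty child. An *end* is an input together with a direction, so there are $2d$ ends.

*Stages.* A stage starts at a node $A_0$ with at least $\Lambda d$ points and follows larger children. For each end $f$, let $R_f$ consist of the points of $A_0$ lying beyond a threshold used so far in the stage to cut off a smaller child at that end. Arrange $R_f$ as a row, in order from that end. It is an initial segment of $A_0$. Put $I=\sum_f|R_f|$.

The stage stops at the first node that is a leaf, or has $I\ge D/3$, or has two children with at least $D/3$ points each. The split of this node, if any, is the *closing* split. Its children with at least $\Lambda d$ points start new stages. The first stages start at the product cells. Every node with at least $\Lambda d$ points then belongs to a stage.

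A split adds to a row only points that it cuts off and points already cut off. Hence $I<D$ when a stage stops. Put $M=n+\sum I$, summing the final values over all stages. The three reasons for stopping occur at most $n/D$, $3\sum I/D$ and $3n/D$ times. So the number of stages is $k\le4M/D$.

*Plans.* A *plan* records which cells start stages. For each stage it also records:

- the input of the closing split, if any, and which children start stages;
- the $2d$ row lengths and the number of points cut off;
- the number of points in the final leaf, or in each child that starts no stage.

The sizes of all children of closing splits can be computed from these, working upward. So the plan and the inputs determine all the rows.

The recorded integers number at most $5dk$ and sum to at most $M$. The number of plans with a given $M$ is therefore at most
$$2^{2^t}\sum_{k\le4M/D}(5d)^k\binom{M+5dk}{5dk}.$$
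Since $5dk\le20M/(\delta\Lambda)$, this is at most $e^{\kappa M}$ for large $n$, where $\kappa\to0$ as $\Lambda\to\infty$ uniformly in $d$. Take $\Lambda$ so large that
$$\kappa\le\delta^2/(3s^2),\qquad36s/(\delta\Lambda)\le\delta.$$

*Rows rarely overlap.* Fix a plan and carry it out from the top, abandoning it if a recorded size fails to match. Permuting an input within an unprocessed starting node changes no earlier row or membership. As in Lemma 4.1, the orderings of that node are conditionally independent and uniform.

Reveal its rows one entry at a time. An entry repeats a point already seen in the stage with conditional probability at most $D/(\Lambda d-D)\le2\delta$. So the total number of repeats exceeds $3\delta M$ with probability at most $e^{-2\delta^2M}$. Sum over plans and over $M\ge n$. With probability tending to one, every plan has at most $3\delta M$ repeats.

Entries that are not repeats are distinct points, so $M\le2n+3\delta M$. Hence $M\le3n$. Call a point *shared* if it lies in more than one row. Shared points occupy at most twice as many entries as there are repeats, that is, at most $18\delta n$.

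*Calm windows are rare.* Delete the shared points, leaving disjoint rows. For the moment let the $W_i$ be independent Poisson variables of mean 1. Condition on which of them are positive and on the inputs of the twins. The pairs (label, weight) are then independent, are identically distributed within each row, and have $Ew^2<4\le G$.

For a fixed plan, count the calm windows of $s$ consecutive entries in the reduced rows. The mean is at most $\pi(s)n$, and one pair changes the count by at most $s$. By the bounded differences inequality (McDiarmid, 1989), the count exceeds $(\pi(s)+\delta)n$ with probability at most $e^{-2\delta^2n/s^2}$.

The sum over plans with $M\le3n$ is exponentially small. Conditioning on $\sum_iW_i=n$ restores the bootstrap and multiplies probabilities by $O(\sqrt n)$. So with probability tending to one the bound holds for all these plans.

*Counting splits.* Take a split at end $f$ that belongs to a stage and is not closing. The first point of its node from that end is cut off, and so is an entry of $R_f$. Different splits give different entries.

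Suppose this entry is followed in $R_f$ by at least $s-1$ others, and none of these $s$ points is shared. None was cut off at another end. None was cut off earlier at end $f$, since the first of them is still present. They are therefore exactly the first $s$ points of the node, and they form a window in a reduced row.

The splits to be counted thus consist of at most $k$ closing splits, $2dsk$ splits near the end of a row, $18s\delta n$ splits near a shared point, and $(\pi(s)+\delta)n$ splits with calm windows. Since
$$k(1+2ds)\le36sn/(\delta\Lambda)\le\delta n,$$
the total is at most $(\pi(s)+20s\delta)n=(\pi(s)+\alpha)n$. □

## References

Arnould, L., Boyer, C., & Scornet, E. (2023). Is interpolation benign for random forest regression? *Proceedings of AISTATS*. arXiv:2202.03688.

Bettinger, J. & Portier, F. (2026). A new look at forests: The double bootstrap random forest. arXiv:2612.09941.

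Biau, G., Devroye, L., & Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research, 9*, 2015–2033.

Breiman, L. (2001). Random forests. *Machine Learning, 45*, 5–32.

Breiman, L., Friedman, J., Olshen, R., & Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Chetverikov, D., Shaikh, A., & Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.

Chi, C.-M., Vossler, P., Fan, Y., & Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics, 50*, 3415–3438.

Cover, T. & Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory, 13*, 21–27.

Hunt, B., Sauer, T., & Yorke, J. (1992). Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society, 27*, 217–238.

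Klusowski, J. & Tian, P. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association, 119*, 525–537.

Lugosi, G. & Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics, 24*, 687–706.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

Scornet, E., Biau, G., & Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics, 43*, 1716–1741.

Tukey, J. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case. *Annals of Mathematical Statistics, 18*, 529–539.

Vapnik, V. & Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*, 264–280.

Wager, S. & Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association, 113*, 1228–1242.

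Wyner, A., Olson, M., Bleich, J., & Mease, D. (2017). Explaining the success of AdaBoost and random forests as interpolating classifiers. *Journal of Machine Learning Research, 18*(48), 1–33.
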